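# BLOCK DIMENSION DETERMINES THE WORST-CASE SAMPLE EXPONENT OF NONCONVEX LEARNING UNDER COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth nonconvex problems with affine coupling and bounded-variance stochastic gradients, DiSPART reaches an expected squared KKT residual of $O(K^{-1/2})$ with $K$ samples per node. We show that this exponent can be improved for all couplings exactly when the local blocks have dimension at most three. With blocks of dimension at most $p$, the optimal worst-case exponent is $1$ for $p\le2$, $2/3$ for $p=3$, and $1/2$ for $p\ge4$. The upper bounds hold for every full-row-rank coupling matrix and depend only polylogarithmically on the number of nodes. They count samples and place no limit on computation or message size. The lower bounds hold for all randomized algorithms, including centralized ones that know the coupling. For $p=3,4$ they lose an arbitrarily small $\eta>0$ in the exponent, and the hard coupling matrix depends only on $p$ and $\eta$.

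## 1 INTRODUCTION

In resource allocation and power-network problems, each participant often controls only a few variables. The difficulty comes from the number of participants and the constraints that tie them together. The paper *Distributed Nonconvex Learning under Coupling Constraints over Directed Networks* (Anonymous, 2027) studies

$$\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^nA_ix_i=b,\tag{1}$$

where each $f_i:\mathbb R^{d_i}\to\mathbb R$ is smooth, possibly nonconvex, and accessed through stochastic gradients. Its algorithm, DiSPART, bounds the expected squared KKT residual by $O(K^{-1/2})$, whatever the dimensions $d_i$.

This agrees with stochastic gradient descent (Ghadimi & Lan, 2013) and with the lower bound of Arjevani et al. (2023). That lower bound, however, hides a random rotation in a space whose dimension grows polynomially with $K$. Problem (1) with small blocks and a known coupling leaves no room for such a rotation. We ask how large the blocks must be before the exponent $1/2$ is unavoidable. Table 1 gives the answer.

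**Table 1: Expected squared KKT residual after $K$ samples per node.**

| Result | Block dimension | Upper bound | Lower bound |
|---|---|---|---|
| DiSPART; projected SGD | any | $O(K^{-1/2})$ | – |
| Arjevani et al. (2023) | $\mathrm{poly}(K)$ | – | $\Omega(K^{-1/2})$ |
| This paper | $\le2$ | $\widetilde O(K^{-1})$ | $\Omega(K^{-1})$ |
| This paper | $\le3$ | $\widetilde O(K^{-2/3})$ | $\Omega(K^{-2/3-\eta})$ |
| This paper | $\le4$ | as in the first row | $\Omega(K^{-1/2-\eta})$ |

*Notes.* Smoothness, initial gap and a positive noise level are fixed. The new upper bounds use unrestricted computation and messages. The new lower bounds hold for a suitable fixed coupling, which may depend on $\eta$.

The closest work concerns small *total* dimension and exact oracles (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). A recent preprint (arXiv:2612.42959) proves lower bounds in that setting, also using a recursive construction and resampling. Here gradients are noisy and the feasible set may have any dimension. Dong et al. (2022) exploit low-dimensional summands in convex optimization with exact oracles. The $K^{-2/3}$ rate of Sharma et al. (2026) relies on mean-squared smoothness, which we do not assume.

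**Contributions.**

- **Faster rates for small blocks.** For $p\le3$, we give an algorithm with a polynomially better sample bound than DiSPART. The bound does not depend on the number or conditioning of the constraints.
- **Matching exponents.** We prove that the exponents for $p\le3$ are optimal, and that four-dimensional blocks already force DiSPART's exponent.
- **Network cost.** With unrestricted messages, the algorithm needs only logarithmically many all-to-all exchanges.

## 2 PROBLEM SETUP

**Notation.** Let $A=[A_1,\dots,A_n]$ and $\mathcal X=\{x:Ax=b\}$, and let $P$ be the orthogonal projector onto $\ker A$. The initial point $x^0$ may be infeasible, and $\bar x^0$ is its projection onto $\mathcal X$. Unmarked norms are Euclidean.

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz, and $d_i\le p$.*

**Assumption 2 (Constraint regularity).** *$A$ has full row rank, and $f(\bar x^0)-\inf_{\mathcal X}f\le\Delta$.*

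As for DiSPART, $f$ need not be bounded below outside $\mathcal X$.

**Assumption 3 (Stochastic oracle).** *Conditionally on the past, a query at $x_i$ returns an unbiased estimate of $\nabla f_i(x_i)$ with variance at most $\sigma_i^2$, where $\sum_i\sigma_i^2\le\sigma^2$.*

**Algorithms.** An algorithm knows $A,b,x^0,L,\Delta,\sigma$. It makes at most $K$ queries to each node, in any adaptive order and each with a fresh sample, and returns a point $\hat x$. It may be randomized. For an accuracy $\varepsilon>0$ we write

$$T:=L\Delta/\varepsilon^2,\qquad S:=\sigma^2/\varepsilon^2 .$$

## 3 THE ALGORITHM

Each node learns the *values* of its function around the current point by integrating noisy gradients along many grid paths. The nodes then minimize the sum of these models with a distance penalty, and halve the search radius.

**Algorithm 1**

1. Set $I=\lceil\log_2(32T)\rceil$, $\delta=\varepsilon/(4I)$ and $\rho_k=2^{-k}\Delta/\delta$. Replace $x^0$ by $\bar x^0$.
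2. For $k=0,\dots,I-1$:
   - For each radius $r=2^{-l}\rho_k$ with $0\le l\le\lceil\log_2\sqrt n\rceil$, node $i$ builds a model of $f_i-f_i(x_i^k)$ on the cube $x_i^k+[-r,r]^{d_i}$, using Lemma 1.
   - The nodes exchange their models. Let $m^k(y)$ be their sum, where block $i$ uses the smallest cube containing $y_i$.
   - By a common rule, choose $x^{k+1}$ to minimize
   $$m^k(y)+\delta\sum_{l\le k}\|y-x^l\|$$
   to within $\delta\rho_k/4$ over $\{y\in\mathcal X:\|y-x^k\|\le\rho_k\}$.
3. Return $\hat x=x^I$.

The minimization uses no samples, but may take exponential time. The accumulated penalties follow the variational principles of Ekeland (1974) and Borwein & Preiss (1987). Related devices appear in Allen-Zhu (2018) and Hollender & Zampetakis (2023). The local models use the known link between estimation from noisy differences and effective resistance (Barooah & Hespanha, 2007).

## 4 COMPLEXITY GUARANTEES

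**Convergence measure.** We use

$$R(x):=\min_\lambda\|\nabla f(x)+A^\top\lambda\|^2+\|Ax-b\|^2=\|P\nabla f(x)\|^2+\|Ax-b\|^2 .$$

This is the comparison residual of Anonymous (2027). Their averaged residual $M_K$ is at least $\mathbb ER$ at a uniformly random iterate, so our lower bounds also apply to $M_K$.

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold with $p\le3$, and let $T\ge1$. Algorithm 1 returns a feasible $\hat x$ with $\mathbb ER(\hat x)\le\varepsilon^2$. The number of samples per node is*

$$K=\begin{cases}\widetilde O(S+T^{2/3}),&p=1,\\ \widetilde O(S+T),&p=2,\\ \widetilde O(S\sqrt T+T^{3/2}),&p=3.\end{cases}$$

*Here $\widetilde O$ hides an absolute constant and an absolute power of $\log(2nT)$.*

For $p\le2$, the noise term is, up to logarithms, the cost of estimating one gradient to accuracy $\varepsilon$. The corresponding term for SGD is $ST$.

**Theorem 2 (Lower bound).** *Let $p\in\{3,4\}$ and $\eta>0$. There are a constant $c>0$ and a matrix $A$ with orthonormal rows and blocks of dimension at most $p$, both depending only on $p$ and $\eta$, with the following property. Take $b=0$ and $x^0=0$, and let $L,\Delta,\sigma,\varepsilon>0$ satisfy $T\ge1/c$. For every algorithm with*

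$$K\le c\,S\,T^{p/2-1-\eta},$$

*some instance satisfying Assumptions 1–3 has $R(\hat x)\ge\varepsilon^2/(1+L^2)$ with probability at least $1/3$.*

A heuristic count explains the thresholds. In units where $L=\varepsilon=1$, a well of depth $T$ has radius $\sqrt T$, and the relevant region has radius $T$. One block thus offers $T^{p/2}$ sites for the well, each testable with $S/T$ samples. The total $ST^{p/2-1}$ equals $S$ at $p=2$ and $ST$ at $p=4$. The proof must also ensure that no slope leads cheaply to the well, and that no other point is nearly stationary.

**Corollary 1 (Optimal exponents).** *Fix $L,\Delta,\sigma>0$. Let $K_\varepsilon(A)$ be the least $K$ for which some algorithm guarantees $\mathbb ER(\hat x)\le\varepsilon^2$ under Assumptions 1–3 with coupling $A$. Then*

$$\sup_{A:\ \max_id_i\le p}\ \limsup_{\varepsilon\to0}\frac{\log(1+K_\varepsilon(A))}{\log(1/\varepsilon)}=\begin{cases}2,&p\le2,\\3,&p=3,\\4,&p\ge4.\end{cases}$$

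For the next statement, let $W$ be a column-stochastic mixing matrix with positive Perron vector $\pi$, normalized to sum to one. Put $\Pi=\mathrm{diag}(\pi)$, $\kappa_\pi=\pi_{\max}/\pi_{\min}$ and $\beta_\pi=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|$.

**Corollary 2 (Directed networks).** *Suppose $\beta_\pi<1$ and nodes may send arbitrary messages along the edges of $W$. Then Algorithm 1 uses at most*

$$(I+1)\Big(1+\frac{\ln(n\kappa_\pi)}{1-\beta_\pi}\Big)$$

*communication rounds, even if $A_i$, $x_i^0$ and an additive share of $b$ are initially known only to node $i$.*

Theorem 1 is proved in Appendix A, Theorem 2 in Appendices B–D, and the corollaries in Appendix E.

## 5 CONCLUSION

DiSPART's sample exponent is optimal in the worst case once blocks have dimension four, and it can be improved for smaller blocks. It remains open whether the loss $\eta$ can be removed, and whether the faster rates are attainable in polynomial time with short messages.

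## A PROOF OF THEOREM 1

By adding unused coordinates, assume $d_i=p$ for all $i$. In this appendix $C$ denotes absolute constants.

We use a standard bound on effective resistance (Lyons & Peres, 2016, Chapter 2). In the grid graph $\{-M,\dots,M\}^p$, there is a unit flow from $0$ to any other vertex whose sum of squared edge values is at most $\varrho$. Here $\varrho=M$ for $p=1$, $\varrho=C\log(2M)$ for $p=2$, and $\varrho=C$ for $p=3$.

**Lemma 1.** *Fix a centre $x_i$, a radius $r$, integers $M,B\ge1$, and $\nu\in(0,1)$. With $O(M^pB\log(2M/\nu))$ samples, node $i$ can build a model of $f_i-f_i(x_i)$ on $x_i+[-r,r]^p$ whose uniform error is, with probability at least $1-\nu$, at most*

$$C\sqrt\varrho\,\Big(\frac{\sigma_ir}{M\sqrt B}+\frac{Lr^2}{M^2}\Big).$$

*Proof.* Place a grid of spacing $h=r/M$ on the cube. On each oriented edge, query $B$ independent uniform points and average $h$ times the gradient component along the edge. This estimates the increment of $f_i$ without bias and with variance at most $h^2(\sigma_i^2+L^2h^2)/B$. Errors on different edges are uncorrelated.

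Weighting the edge estimates by a unit flow from $x_i$ to a vertex $v$ gives an unbiased estimate of $f_i(v)-f_i(x_i)$. Its variance is at most $\varrho h^2(\sigma_i^2+L^2h^2)/B$. Take the median of $O(\log(2M/\nu))$ repetitions. Chebyshev's inequality, the Azuma–Hoeffding inequality and a union bound give the claim at all vertices. Multilinear interpolation reproduces affine functions, so it adds an error of at most $pLh^2/2$. ∎

**Model accuracy.** Suppose all local models satisfy Lemma 1. For $\|y-x^k\|\le\rho_k$, the radius $r_i$ used for block $i$ satisfies $r_i^2\le4\|y_i-x_i^k\|^2+\rho_k^2/n$. Hence $\sum_ir_i^2\le5\rho_k^2$, and Cauchy–Schwarz gives

$$|m^k(y)-f(y)+f(x^k)|\le C\sqrt\varrho\,\Big(\frac{\sigma\rho_k}{M\sqrt B}+\frac{L\rho_k^2}{M^2}\Big).$$

This is at most $\delta\rho_k/8$ if $M^2/\sqrt\varrho\ge CI^2T$ and $B=\lceil C\varrho I^2S/M^2\rceil+1$. We may therefore take $M=\widetilde O(T^{2/3})$ for $p=1$ and $M=\widetilde O(\sqrt T)$ for $p=2,3$. Choose $\nu$ so that the total failure probability is at most $(20IT)^{-2}$. Each node then uses $\widetilde O(M^p+\varrho M^{p-2}S)$ samples, as claimed.

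**Stationarity.** Let $F_k=f+\delta\sum_{l<k}\|\cdot-x^l\|$. When all models are accurate, we claim

$$F_k(x^k)\le\inf_{\mathcal X}F_k+\delta\rho_k .\tag{2}$$

For $k=0$ this is Assumption 2. Given (2), every feasible $y$ with $\|y-x^k\|>\rho_k$ satisfies

$$F_{k+1}(y)>\inf_{\mathcal X}F_k+\delta\rho_k\ge F_{k+1}(x^k).$$

Restricting to the ball therefore does not change the infimum of $F_{k+1}$. The point $x^{k+1}$ is within $2\cdot\delta\rho_k/8+\delta\rho_k/4=\delta\rho_{k+1}$ of that infimum, which proves (2).

Put $G=\|P\nabla f(x^I)\|$. The function $F_I-f$ is $I\delta$-Lipschitz. Moving a distance $t\ge0$ along $-P\nabla f(x^I)$ and using (2) gives

$$t(G-I\delta)-Lt^2/2\le2^{-I}\Delta .$$

Optimizing over $t$ yields $G\le I\delta+\sqrt{2L\Delta2^{-I}}\le\varepsilon/2$.

Even if a model fails, $\|x^I-x^0\|\le2\rho_0$ and $\|P\nabla f(x^0)\|^2\le2L\Delta$, so $G\le10IT\varepsilon$. Thus $\mathbb ER(\hat x)\le\varepsilon^2/4+\varepsilon^2/4$. ∎

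## B THE HARD FUNCTION

Fix $p\in\{3,4\}$ and an integer $J\ge1$, and let $N$ be a large even integer. In Appendices B–D, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, with constants depending only on $J$.

We build a function whose nearly stationary points reveal the sum, modulo one, of $N^J$ hidden vectors. A clock variable $t$ runs through a recursive summation, and partial sums are held in $2J$ reusable registers. Narrow wells certify the partial sums. A register that misses its well produces a nonzero derivative in $t$. The design borrows recomputation from Bennett (1989) and the merging of certificates from Valiant (2008). Hubáček & Yogev (2017) embed verifiable computations in continuous local search.

### B.1 Hidden data

Take a complete $N$-ary tree of height $J$. Give each leaf $u$ an independent uniform vector $s_u\in[0,1)^p$. For a vertex $u$ with children $u_1,\dots,u_N$, define $s_u\in[0,1)^p$ and the *carry* $k_u\in\mathbb Z^p$ by

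$$s_{u_1}+\dots+s_{u_N}=k_u+s_u .$$

Every $s_u$ is uniform. The *checkpoints* of $u$ are

$$\alpha_{u,i}=-k_u+\sum_{h\le\min(i,\,2N-i)}s_{u_h}\in[-N,N]^p,\qquad0\le i\le2N .$$

They start and end at $-k_u$, and $\alpha_{u,N}=s_u$. Each step has the form $\alpha_{u,i}-\alpha_{u,i-1}=\pm s_{u(i)}$ for a child $u(i)$.

### B.2 The schedule

Each level $j\in\{1,\dots,J\}$ has two *registers* $c_{j,0},c_{j,1}\in\mathbb R^p$, continuously differentiable *weights* $w_{j,0}(t),w_{j,1}(t)$, and a *gate* $g_j(t)\in[0,1]$. A *slope* is the derivative of a weight.

A *switch* consists of three intervals of equal length. In the first, the gate rises smoothly from $0$ to $1$. In the second, it equals $1$ and the slopes change, linearly unless stated otherwise. In the third, it falls smoothly to $0$. The gate vanishes outside switches.

A *call* of a vertex is a time interval with a distinguished subinterval, its *window*. A call of a leaf has length $3$ and is its own window. A call of a vertex $u$ of height $j\ge1$ starts with zero weights at level $j$ and has the following parts. Slopes stay constant except where a change is specified.

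1. **Opening.** Register $c_{j,0}$ receives the *target* $\alpha_{u,0}$. A switch of length $3N^j$ changes its slope from $0$ to $1$.
2. **Transfers $i=1,\dots,2N$.** The register with index $i\bmod2$ is *new* and receives the target $\alpha_{u,i}$. The other is *old*. Slopes are listed as (old, new).
   - (a) Call $u(i)$. Its window serves as a level-$j$ switch from $(1,0)$ to $(-1,2)$.
   - (b) For time $N^{j-1}$, use slopes $(-1-\mu(t),\,2+\mu(t))$, where $\mu\ge0$ is a symmetric tent function vanishing at both ends.
   - (c) Call $u(i)$ again. Its window serves as a level-$j$ switch from $(-1,2)$ to $(0,1)$.

   The height of the tent is chosen so that the old weight ends at zero.
3. **Window.** Between transfers $N$ and $N+1$, insert the window of this call, of length $3N^j$. There $c_{j,0}$ has target $s_u$ and slope $1$.
4. **Closing.** After transfer $2N$, perform a switch of length $3N^j$. In its middle third, cubic Hermite interpolation brings $w_{j,0}$ and its slope to zero.

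The root is called once, starting at $t=0$. Outside calls of height $j$, the level-$j$ weights vanish. Weights and gates do not depend on the hidden data.

The call lengths satisfy $\ell_j=2N(2\ell_{j-1}+N^{j-1})+9N^j$, so $\ell_j=O(N^j)$. Between opening and closing, the total weight has slope $1$ and is at least $N^j$. Without the tent, the old weight would lose only $O(N^{j-1})$ during a transfer. Hence the required tent exists and has height $O(N)$. All weights are nonnegative, and

$$w=O(N^j),\quad w'=O(N),\quad\mathrm{Lip}(w')=O(N^{2-j}),\quad g_j'=O(N^{1-j}),\quad g_j''=O(N^{2-2j}).\tag{3}$$

A *use* of a register is a maximal interval on which its weight is positive. Each use has one target. Consecutive uses are at least $N^{j-1}$ apart.

During a switch, define the *discrepancy*

$$D_j=\begin{cases}c_{j,0}+k_u&\text{in an opening or closing,}\\ c_{\rm new}-c_{\rm old}\mp c_{j-1,0}&\text{in a transfer with step }\pm s_{u(i)}.\end{cases}$$

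For $j=1$, the symbol $c_{0,0}$ stands for the constant $s_{u(i)}$. The discrepancy vanishes when the registers in it equal their targets.

### B.3 The objective

Let $Q(x)=1-x^2/8$ for $|x|\le2$ and $Q(x)=(4-|x|)_+^2/8$ otherwise. For $a=m+\theta$ with $m\in\mathbb Z$ and $\theta\in[0,1)$, put

$$Q_a(x)=\frac{(1-\theta)Q(x-m)+\theta Q(x-m-1)}{Z},\qquad Z=1-\frac{\theta(1-\theta)}8 .$$

On $[m-1,m+2]$ we have $Q_a(x)=1-(x-a)^2/(8Z)$. Outside this interval, both arguments of $Q$ have the same sign and modulus at least $1$, where $|Q'|\ge Q/4$. Therefore

$$-\operatorname{sign}(x-a)\,Q_a'(x)\ge\tfrac14Q_a(x)\min\{1,|x-a|\}.\tag{4}$$

Also $0\le Q_a\le1$, $Q_a(x)=0$ for $|x-a|\ge5$, and $Q_a(x)\ge1-(x-a)^2/7$ for $|x-a|\le1$.

Set $r_j=N^{-5-j/2}$. A level-$j$ register $c$ with current target $\alpha$ has the *well*

$$\psi=\prod_{l=1}^pQ_{\alpha_l/r_j}(c_l/r_j).$$

Let $G_j$ be the even function with $G_j(0)=0$ and $G_j'(x)=\min\{x/r_j,\,1,\,(11-x/N)_+\}$ for $x\ge0$. Then $0\le G_j\le11N$. Define

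$$H_j=\sum_{e=0}^1w_{j,e}(t)(1-\psi_{j,e})+\underbrace{N^{j-3}g_j(t)\sum_lG_j(D_{j,l})}_{\text{guide}}+\underbrace{N^j\sum_{e,l}(|c_{j,e,l}|-2N)_+^2}_{\text{confinement}} .$$

Targets and discrepancy formulas change only where the corresponding weight or gate vanishes together with its derivative. So $H_j$ has a Lipschitz gradient.

Let $\mathrm{hub}$ be the Huber function, with $\mathrm{hub}(0)=0$ and $\mathrm{hub}'(x)=\max\{-1,\min\{x,1\}\}$. Let $t_*$ be the centre of the root's window. In the variables $t$ and $y_{j,e}=N^jc_{j,e}$, set

$$F(t,y)=\sum_{j=1}^J10^{-j}H_j+10^{-J-1}\mathrm{hub}(t-t_*).$$

**Lemma 2.** *For large $N$, $\|\nabla F(t,y)\|\le N^{-4}$ implies $\|c_{J,0}-s_{\rm root}\|_\infty\le r_J$.*

*Proof.* **Step 1: states of a register.** The hypothesis gives $\|\nabla_{c_{j,e}}F\|\le N^{j-4}$. Only the guides of levels $j$ and $j+1$ involve $c_{j,e}$, and their derivatives in it are $O(N^{j-2})$. Wells vanish outside $[-2N,2N]^p$. Confinement therefore forces all register coordinates into $[-3N,3N]$, so $\|D_j\|_\infty\le9N$.

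Call a level-$j$ register *dormant* if $w<N^{j-3}$. Otherwise call it *free* if $\psi\le N^{-2}$ and *locked* if $\psi>N^{-2}$.

Since $w\ge0$ on $\mathbb R$, we have $|w'|^2\le2w\,\mathrm{Lip}(w')$. By (3), dormant registers have slope $o(1)$.

At a locked register the confinement vanishes, so (4) gives

$$\frac{N^{j-3}N^{-2}}{4r_j}\min\Big\{1,\frac{|c_l-\alpha_l|}{r_j}\Big\}=O(N^{j-2}).$$

The minimum is thus $O(N^3r_j)=o(N^{-2})$. Hence a locked register satisfies

$$\|c-\alpha\|_\infty\le N^{-2}r_j,\qquad1-\psi=O(N^{-4}).\tag{5}$$

The $t$-derivative of a guide is $O(N^{j-3}N^{1-j}N)=o(1)$. As all slopes are $O(N)$,

$$\partial_tH_j=\sum_{e:\ c_{j,e}\text{ free}}w_{j,e}'(t)+o(1).\tag{6}$$

**Step 2: effect of a guide.** Suppose $g_j(t)=1$. We claim:

- In an opening or closing, $c_{j,0}$ is not free.
- In a transfer where $j=1$ or $c_{j-1,0}$ is locked, level $j$ cannot have one free and one locked register.

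Otherwise, let $c$ be the free register and $\alpha$ its target. By (5), $D_j$ differs from $\pm(c-\alpha)$ by at most $N^{-2}(1+\sqrt N)r_j\le r_j/2$ in each coordinate. Since $\psi<(6/7)^p$, some coordinate has $|c_l-\alpha_l|>r_j$.

The derivative of the level-$j$ guide in $c_l$ then has the sign of $c_l-\alpha_l$ and modulus at least $N^{j-3}/2$. The derivatives of $w(1-\psi)$ and of the confinement have the same sign or vanish. The level-$(j+1)$ guide, if present, vanishes because $t$ is outside the window of the current height-$j$ call. Thus $|\partial_{c_l}F|\ge10^{-j}N^{j-3}/2>N^{j-4}$, a contradiction.

**Step 3: no register is free.** Suppose some register is free, and let $j$ be the lowest level containing one. We show that $|\partial_tH_j|\ge1-o(1)$.

By Step 2, $t$ is not in the middle third of an opening or closing at level $j$, since $w_{j,1}=0$ there.

Suppose $t$ is in the middle third of a transfer switch. If $j>1$, then $c_{j-1,0}$ has weight at least $N^{j-1}$ and is not free, so it is locked. By Step 2, both level-$j$ registers are then free or dormant. Their slopes sum to $1$, so (6) gives $\partial_tH_j=1+o(1)$.

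At all remaining times, either exactly one weight is positive and has slope $1$, or the slopes are $(-1-\mu,2+\mu)$ with $\mu\ge0$. Every nonempty sum of these slopes has modulus at least $1$, so (6) again gives the bound.

A height-$j$ call is running at time $t$. Every higher level is therefore in part (a) or (c) of a transfer, where its absolute slopes sum to at most $3$. Lower levels contribute $o(1)$. Hence

$$|\partial_tF|\ge10^{-j}\Big(1-3\sum_{i\ge1}10^{-i}\Big)-o(1)>N^{-4},$$

a contradiction.

With no free register, (6) gives $\mathrm{hub}'(t-t_*)=o(1)$. So $t$ lies in the root's window. There $c_{J,0}$ is not dormant, so it is locked to $s_{\rm root}$, and (5) completes the proof. ∎

## C SPLITTING THE FUNCTION INTO SMALL BLOCKS

The product $w(t)\psi(c)$ depends on $p+1$ variables. To obtain the sharp thresholds, we express it through blocks of dimension at most $p$.

### C.1 Removing the clock from the wells

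Fix a level-$j$ register. Put $\Lambda=\max_tw(t)$, which is of order $N^j$, and let $\omega=w/\Lambda$ and $U=\lceil N/r_j\rceil$. Number the uses $\nu=0,1,\dots$, with targets $\alpha^\nu$. Place their wells side by side:

$$z^\nu=\alpha^\nu/r_j+8U\nu\,\mathbf e_1,\qquad\Psi(X)=\sum_\nu\prod_lQ_{z^\nu_l}(X_l).$$

Let $\tau(t)$ equal $8U\nu$ during use $\nu$, with smooth steps between uses and constant values before the first and after the last. Let $\mathrm{cl}:\mathbb R\to[-3U,3U]$ be smooth and nondecreasing, equal to the identity on $[-2U,2U]$, with first and second derivatives $O(1)$. Applying it coordinatewise, set

$$X=\mathrm{cl}(c/r_j)+\tau(t)\mathbf e_1 .$$

During use $\nu$, the point $X$ cannot reach any other well, and clamping changes only coordinates whose factor is already zero. Thus $w\psi=\Lambda\omega\Psi(X)$ for all $(t,c)$.

Expanding the first factor of each well gives

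$$\Psi(X)=\sum_{m\in\mathbb Z}Q(X_1-m)\Psi_m(X_2,\dots,X_p),$$

where each $\Psi_m$ comes from at most one well. Fix a smooth function $\mathrm{lin}$ supported in $[-6,6]$ with $\mathrm{lin}(x)=x$ on $[-5,5]$. For each residue $h$ modulo $12$, define

$$\Theta_h(X)=\sum_{m\equiv h}\mathrm{lin}(X_1-m)\Psi_m(X_2,\dots,X_p),\qquad\chi_h(x)=\sum_{m\equiv h}Q(x-m)\in[0,1].$$

If $\chi_h(X_1)>0$, then both $X_1$ and $X_1+\omega\chi_h(X_1)$ lie within distance $5$ of the same $m\equiv h$. There $\Theta_h$ is affine in its first argument, with slope $\Psi_m$. This gives the exact identity

$$-w\psi=\Lambda\sum_{h=0}^{11}\big[\Theta_h(X)-\Theta_h\big(X+\omega\chi_h(X_1)\mathbf e_1\big)\big].\tag{7}$$

Each of the 24 terms has the form $\Lambda\Theta(Y)$, with the following properties.

- The quantities $|\Theta|$, $\|\nabla\Theta\|$ and $\mathrm{Lip}(\nabla\Theta)$ are bounded by an absolute constant $C_0$.
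- $\Theta$ is supported within distance $O(1)$ of the centres $z^\nu$, and near $z^\nu$ it is determined by $z^\nu$.
- $Y$ does not depend on the hidden data, $Y_l$ depends only on $(t,c_l)$, and $Y(0,0)=0$.
- In the variables $(t,y)$, the derivatives of $Y$ are $O(N^{7-j/2})$, with Lipschitz constants $O(N^{14-j})$.

The last property follows from (3), the relation $c/r_j=N^{5-j/2}y$, and the bounds $\tau'=O(UN^{1-j})$ and $\tau''=O(UN^{2-2j})$.

### C.2 Removing the nonlinear arguments

We use a sup-convolution, as in Lasry & Lions (1986).

**Lemma 3.** *For $\Theta$ as above, let*

$$\Phi(v)=\max_X\big\{\Theta(X)-2C_0\|X-v\|^2\big\},\qquad E(v,Y)=\Phi(v)+4C_0\sum_l\mathrm{hub}(v_l-Y_l).$$

*Then $|\Phi|\le C_0$, $\|\nabla\Phi\|\le C_0$ and $\mathrm{Lip}(\nabla\Phi)\le4C_0/3$. The gradient $\nabla\Phi(v)$ is determined by $\nabla\Theta$ within distance $1/4$ of $v$. If $\|\nabla_vE\|\le C_0$, then*

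$$\|\nabla_YE-\nabla\Theta(Y)\|\le\tfrac32\|\nabla_vE\| .$$

*Proof.* The maximizer $X(v)$ is the unique solution of $X=v+\nabla\Theta(X)/(4C_0)$. It lies within $1/4$ of $v$, is $4/3$-Lipschitz in $v$, and satisfies $\nabla\Phi(v)=\nabla\Theta(X(v))$. This proves the claims about $\Phi$.

If $\|\nabla_vE\|\le C_0$, then $|\mathrm{hub}'(v_l-Y_l)|\le1/2$ for every $l$. Hence $\nabla_vE=\nabla\Phi(v)+4C_0(v-Y)$. The right side is $(8C_0/3)$-strongly monotone in $v$ and vanishes at $v_*=Y-\nabla\Theta(Y)/(4C_0)$. The last claim follows from $\nabla_YE-\nabla\Theta(Y)=4C_0(v_*-v)$. ∎

Substitute (7) into $F$. Replace each level-$j$ term $\Lambda\Theta(Y)$ by $\Lambda E(N^{-j/2}v,Y)$, with its own new variable $v\in\mathbb R^p$. Call the resulting function $\widetilde F$.

Suppose $\|\nabla\widetilde F\|=O(N^{-12})$. The gradient of each $E$ in its first argument is then $O(N^{-12-j/2})$. Lemma 3 and the chain rule give

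$$\|\nabla F\|\le O(N^{-12})+\sum_jO\big(N^j\cdot N^{7-j/2}\cdot N^{-12-j/2}\big)\le N^{-4}.\tag{8}$$

### C.3 The coupled problem

The function $\widetilde F$ is a sum of $O(J)$ summands of the following types. We assign each to its own node.

| Summand | Arguments | Hidden data |
|---|---|---|
| $\Phi$ term | $v\in\mathbb R^p$ | checkpoints |
| Huber term of $E$ | $t,\ y_{j,e,l},\ v_l$ | none |
| Guide during transfers, $j\ge2$ | $t,\ y_{j,1,l}-y_{j,0,l},\ y_{j-1,0,l}$ | none |
| Guide during transfers, $j=1$ (*leaf node*) | $t,\ y_{1,1,l}-y_{1,0,l}$ | the leaf called at time $t$ |
| Guide during openings and closings | $t,\ y_{j,0,l}$ | carries |
| Weight, confinement or clock term | one coordinate | none |

Every summand has at most $p$ arguments. By (3) and the bounds above, each is $O(N^{14})$-smooth, hence $N^{15}$-smooth. A level-$j$ $\Phi$ term has gradient $O(N^{j/2})$, and a leaf node has gradient $O(1)$. The $\Phi$ terms are $O(N^J)$ in modulus, all other summands are nonnegative, and $\widetilde F(0)=O(N^J)$. Thus $\widetilde F(0)-\inf\widetilde F\le N^{J+1}$.

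Write $\widetilde F(\mathbf z)=\sum_i\tilde f_i(V_i\mathbf z)$, where $\mathbf z$ collects all variables and $V_i$ forms the arguments listed in the table. The stacked matrix $V$ is injective, has more rows than columns, and depends only on $p$ and $J$. Choose $A$ with orthonormal rows and $\ker A=\operatorname{range}V$.

Let $N$ be the largest even integer with $N^{J+40}\le T$. Put $\gamma=\varepsilon N^{12}$ and

$$f_i(x_i)=\frac{\gamma^2N^{15}}L\,\tilde f_i\Big(\frac{Lx_i}{\gamma N^{15}}\Big).$$

This scaling multiplies gradients by $\gamma$. Each $f_i$ is $L$-smooth, and the gap on $\mathcal X$ is at most $\varepsilon^2N^{J+40}/L\le\Delta$. So Assumptions 1 and 2 hold.

Suppose $R(x)<\varepsilon^2/(1+L^2)$. Then

$$\|P\nabla f(Px)\|\le\|P\nabla f(x)\|+L\|Ax\|<\varepsilon .$$

Define $\mathbf z$ by $V\mathbf z=LPx/(\gamma N^{15})$. Since $V^\top=V^\top P$, we get $\|\nabla\widetilde F(\mathbf z)\|\le\|V\|N^{-12}$. By (8) and Lemma 2, there is a linear map $\mathcal D$, independent of the hidden data, such that

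$$R(x)<\frac{\varepsilon^2}{1+L^2}\quad\Longrightarrow\quad\|\mathcal Dx-s_{\rm root}\|_\infty\le r_J.\tag{9}$$

## D PROOF OF THEOREM 2

**Oracle.** We hide gradients by Bernoulli sampling, following Arjevani et al. (2023). A level-$j$ $\Phi$ node has a deterministic gradient bound $\Gamma_i=O(\gamma N^{j/2})$. Leaf nodes satisfy the same bound with $j=0$. These nodes return $\xi\nabla f_i/q_i$, where $\xi$ is a fresh Bernoulli variable with mean

$$q_i=\frac{\Gamma_i^2}{\Gamma_i^2+\sigma^2/n}=O\Big(\frac{N^{j+24}}S\Big).$$

The estimate is unbiased, with variance at most $\Gamma_i^2(1/q_i-1)=\sigma^2/n$. All other nodes return exact gradients, so Assumption 3 holds. Call a query *live* if $\xi=1$.

**Two instances.** We use a symmetric resampling argument in the style of Aaronson (2006). Let $s$ denote the leaf data. Independently choose a uniform leaf $u_*$ and a uniform $\zeta\in[-\theta,\theta]^p$, where $\theta=1/(100p(J+1))$. Form $s'$ by adding $\zeta$ to $s_{u_*}$ modulo one. The triples $(s,u_*,\zeta)$ and $(s',u_*,-\zeta)$ have the same law.

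Let $\mathcal G$ be the event that $s_u+\zeta\in[0,1)^p$ for every $u$ on the path from $u_*$ to the root. Since each $s_u$ is uniform, $\Pr(\mathcal G)\ge0.99$. On $\mathcal G$, induction along the path shows that:

- all carries agree in the two instances;
- $s'_{\rm root}=s_{\rm root}+\zeta$;
- each checkpoint is either unchanged or shifted by $\zeta$, and shifts occur only at ancestors of $u_*$.

Run the algorithm on both instances with the same internal randomness and the same Bernoulli variables. We describe query points in the coordinates of $\widetilde F$. Let $\mathcal E(s,u_*,\zeta)$ be the event that the run on $s$ makes a live query of one of two kinds:

1. a query to a leaf node with $t$ in the interior of a call of $u_*$;
2. a query to a level-$j$ $\Phi$ node with $\|N^{-j/2}v-z^\nu-\zeta/r_j\|\le C_1$, where use $\nu$ belongs to a call of the height-$j$ ancestor of $u_*$.

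Here $C_1$ is an absolute constant exceeding the support radius in Section C.1 by one.

On $\mathcal G$, the first query answered differently in the two runs must be live. By Lemma 3, it is either of the first kind or lies within $C_1$ of the old or new position of a shifted centre. Hence the runs agree on $\mathcal G$ unless $\mathcal E(s,u_*,\zeta)$ or $\mathcal E(s',u_*,-\zeta)$ occurs. These two events have the same probability.

**Probability of detection.** Condition on $s$ and the entire run on $s$. The pair $(u_*,\zeta)$ keeps its original law.

A live leaf query is of the first kind with probability at most $N^{-J}$. A live query to a level-$j$ $\Phi$ node determines at most one possible $\nu$, because the offsets are $8U$ apart. The vertex of that use is an ancestor of $u_*$ with probability $N^{j-J}$. Independently, $\zeta$ falls in the required ball with probability $O(r_j^p)=O(N^{-jp/2})$.

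Node $i$ receives at most $Kq_i$ live queries in expectation. Since $p\le4$,

$$\Pr(\mathcal E)\le O\Big(\frac{KN^{24}}S\Big)\sum_{j=0}^JN^{j(2-p/2)-J}=O\Big(\frac KS\,N^{24-J(p/2-1)}\Big).\tag{10}$$

**Conclusion.** Choose $J$ so that

$$\frac{J(p/2-1)-24}{J+40}\ge\max\{0,\ p/2-1-\eta\}.$$

For small enough $c$, the condition $T\ge1/c$ makes $N$ large and gives $N\ge T^{1/(J+40)}/2$. The bound on $K$ and (10) then give $\Pr(\mathcal E)\le0.1$. Also $\Pr(\|\zeta\|_\infty\le2r_J)\le0.01$.

With probability at least $0.78$, the two runs therefore return the same point while the root vectors differ by more than $2r_J$ in the maximum norm. By (9), that point has $R\ge\varepsilon^2/(1+L^2)$ on at least one of the two instances. Since $s$ and $s'$ have the same law, this failure has probability at least $1/3$ on average over $s$, and hence for some fixed $s$. ∎

## E PROOFS OF THE COROLLARIES

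**Corollary 1.** Theorem 1 gives the upper bounds for $p\le3$. For any $p$, SGD on the affine space $\mathcal X$ uses $O(T+ST)$ samples per node (Ghadimi & Lan, 2013). Theorem 2, applied with accuracy $2\sqrt{1+L^2}\,\varepsilon$ and arbitrarily small $\eta$, gives the lower bounds for $p\ge3$.

For $p\le2$, take two scalar blocks with the constraint $x_2=0$ and $x^0=0$. Let $f_2=0$ and $f_1(x_1)=\frac L2(x_1\mp2\varepsilon/L)^2$, and add Gaussian noise of variance $\sigma^2$ at node 1. The gap is at most $\Delta$ for small $\varepsilon$.

The two derivatives differ by $4\varepsilon$ everywhere. By Markov's inequality, a guarantee $\mathbb ER\le\varepsilon^2$ yields a test for the sign with error at most $1/4$. The two transcripts have Kullback–Leibler divergence at most $8K/S$, so Pinsker's inequality gives $K\ge S/16$. ∎

**Corollary 2.** The definition of $\beta_\pi$ gives

$$|(W^k)_{ij}-\pi_i|\le\beta_\pi^k\sqrt{\pi_i/\pi_j}.$$

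All entries of $W^k$ are therefore positive once $\beta_\pi^k<\pi_{\min}$. Since $\pi_{\min}\ge1/(n\kappa_\pi)$, the directed diameter is at most $1+\ln(n\kappa_\pi)/(1-\beta_\pi)$. Flooding completes an all-to-all exchange in that many rounds. One exchange distributes $A$, $b$ and $x^0$, and each of the $I$ phases needs one more. ∎
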